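# Sign reversals and the size of the relaxed Lasso for independent Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed Lasso solutions for a selected model can be read off the Lasso path by linear extrapolation exactly when least-squares refitting reverses no sign. We determine when this happens for independent standard Gaussian predictors, Gaussian noise and a fixed finite set of non-zero coefficients, with $p/n\to\infty$ and $\log p=o(n)$. There is a sharp threshold at $n/(2\log n)$ selected variables, which does not depend on $p$. With probability tending to one, extrapolation works for every model below the threshold and fails for every model between the threshold and $(1-\eta)n$, for any fixed $\eta>0$. For models of size $tn$, $0<t<1$, we find the limiting proportion of reversed signs in closed form. We also show that, up to the first model of size $tn$, the relaxed Lasso has at least of order $n^2$ distinct linear pieces in probability, whereas the Lasso has of order $n$.

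*Keywords:* Relaxed Lasso; Lars–OLS hybrid; Solution path; Sharp threshold; Kac–Rice formula

## 1. Introduction

This work concerns linear regression with many more predictors $p$ than observations $n$. The relaxed Lasso of Meinshausen (2007) selects variables with the Lasso and then fits a second Lasso, with a smaller penalty, on the selected set. A main argument for the method is that the second stage is often free: one prolongs the current segment of the Lars path (Efron et al., 2004) down to penalty zero. This is valid unless a coefficient crosses zero on the way.

Meinshausen's Lemmas 10 and 12 exclude such crossings for models of $O(\log n)$ variables, for Gaussian designs under a diagonal dominance assumption. The paper treats a quadratic number of Lars steps as a pessimistic case. We ask how far the range $O(\log n)$ can be extended, and whether a better algorithm could avoid the quadratic count.

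Earlier work gives sufficient conditions for the absence of crossings. The positive cone condition of Efron et al. (2004) makes all paths monotone; see also Hastie et al. (2007). Donoho and Tsaig (2008) prove, under a coherence condition, that the path recovers a noiseless $k$-sparse vector in $k$ steps. Their Gaussian experiments put the limit of that property near $n/(2\log p)$. Sign reversals motivate the sign-constrained refits of Chzhen et al. (2019). Their absence is also what makes the relaxed Lasso agree with the simplified version of Hastie et al. (2020), and it underlies the ridge representation of Liu (2026). The ordinary Lasso path has exponentially many pieces in the worst case (Mairal and Yu, 2012) and polynomially many after random perturbation (Li and Singer, 2018). We know of no earlier result that locates the first reversal, counts reversals, or bounds the size of the relaxed Lasso from below for random designs.

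We do these three things for independent Gaussian predictors and a fixed sparse signal. The setting includes the independent case of Meinshausen's assumptions. Our negative results therefore limit what can be proved under those assumptions.

## 2. Relaxed Lasso and sign reversals

Let $X$ be the $n\times p$ design, with columns $x_j$, and let $y$ be the response. We write $\|\cdot\|$ for the Euclidean norm. After rescaling the penalty, the Lasso is

$$\hat\beta^\lambda=\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1,\qquad\lambda>0,$$

with support $\mathcal M_\lambda$. The relaxed Lasso $\hat\beta^{\lambda,\phi}$, $\phi\in[0,1]$, minimises the same criterion with penalty $\phi\lambda$ over vectors supported on $\mathcal M_\lambda$. For $\phi=0$ it is the least-squares refit.

**Definition 1.** The number of sign reversals at $\lambda$ is

$$F_\lambda=\#\{j:\hat\beta_j^{\lambda}\,\hat\beta_j^{\lambda,0}<0\}.$$

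### 2.1. Extrapolation

For data in general position, the optimality conditions show that

$$\hat\beta^{\lambda,\phi}=\phi\hat\beta^\lambda+(1-\phi)\hat\beta^{\lambda,0}\quad\text{for all }\phi\in[0,1]\tag{1}$$

holds if and only if $F_\lambda=0$. This is the test made in Step 2 of Meinshausen's refined algorithm. A reversed variable must leave the second-stage model and enter it again. The path $\phi\mapsto\hat\beta^{\lambda,\phi}$ therefore has at least $2F_\lambda$ knots.

### 2.2. Limits of the positive cone condition

The restricted positive cone condition asks that $(X_M^TX_M)^{-1}s$ have the signs of $s$, for all sign vectors $s$ and all sets $M$ up to a given size. It fails if the coefficients from regressing one column in $M$ on the others have $\ell_1$-norm above one. For a fixed set of $\lfloor2\sqrt n\rfloor$ independent Gaussian columns, this norm tends to $2\sqrt{2/\pi}>1$. To go beyond order $\sqrt n$, one has to study the particular sets that the Lasso selects.

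## 3. Asymptotic results

### 3.1. Setting and assumptions

**Assumption 2.** The entries of $X$ are independent $\mathcal N(0,1)$, and $y=X\beta+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I)$ independent of $X$. Here $\beta=(\beta_1,\dots,\beta_q,0,\dots,0)$. The number $q\ge0$, the non-zero values $\beta_1,\dots,\beta_q$ and $\sigma>0$ do not depend on $n$.

**Assumption 3.** As $n\to\infty$, $p/n\to\infty$ and $\log p=o(n)$.

Assumption 3 covers the growth $\log p\sim cn^\xi$, $0<\xi<1$, used by Meinshausen (2007). All proofs are in Section 6.

### 3.2. A sharp threshold for extrapolation

**Theorem 4.** *Under Assumptions 2–3, for each fixed $\eta\in(0,1)$, the following hold with probability tending to one, simultaneously for all $\lambda>0$.*

(a) *If $|\mathcal M_\lambda|\le(1-\eta)\dfrac n{2\log n}$, then $F_\lambda=0$, so (1) holds. Moreover, the Lasso path never removes a variable from such a model.*

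(b) *If $(1+\eta)\dfrac n{2\log n}\le|\mathcal M_\lambda|\le(1-\eta)n$, then $F_\lambda\ge n^{c}$, where $c=c(\eta)>0$, so (1) fails.*

The dimension $p$ does not appear in the threshold. When $\log p\sim cn^\xi$, signs are preserved well beyond $n/\log p$, the size up to which all sets of columns are nearly orthogonal.

### 3.3. The proportion of reversed signs

Let $\bar\Phi=1-\Phi$ be the standard normal tail. For $0<t<1$, put $\kappa=(1-t)/t$ and

$$f(t)=\int_0^\infty\bar\Phi\Big(\frac{\kappa+s}{\sqrt\kappa}\Big)e^{-s}\,ds=\bar\Phi(\sqrt\kappa)-e^{3\kappa/2}\,\bar\Phi(2\sqrt\kappa).$$

**Theorem 5.** *Under Assumptions 2–3, for each fixed $\eta\in(0,1/2)$,*

$$\sup_{\lambda:\ \eta n\le|\mathcal M_\lambda|\le(1-\eta)n}\left|\frac{F_\lambda}{|\mathcal M_\lambda|}-f\Big(\frac{|\mathcal M_\lambda|}n\Big)\right|\to0\quad\text{in probability.}$$

The path visits every model size up to $n$. By Section 2.1, the second-stage paths of its models therefore have at least

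$$\Big(2\int_0^1tf(t)\,dt-o_p(1)\Big)n^2\tag{2}$$

knots in total. This bounds from below the number of Lars steps in the refined algorithm.

### 3.4. Quadratically many distinct pieces

Different models can share second-stage pieces, so (2) leaves room for an algorithm that reuses them. The next result shows that reuse cannot reduce the count below order $n^2$.

Follow the Lasso path until its first model with $\lfloor tn\rfloor$ variables. On this range of $\lambda$, let $N_{\rm lasso}(t)$ be the number of distinct sign vectors of $\hat\beta^\lambda$. Let $N_{\rm rel}(t)$ be the number of distinct sign vectors of $\hat\beta^{\lambda,\phi}$, $\phi\in[0,1]$. Distinct sign vectors correspond to distinct affine functions of the penalty $\phi\lambda$.

**Theorem 6.** *Under Assumptions 2–3, fix $t\in(0,1)$. Then $N_{\rm lasso}(t)=O_p(n)$, while for every $\eta>0$ there is $c>0$ such that*

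$$\liminf_{n\to\infty}P\big(N_{\rm rel}(t)\ge cn^2\big)\ge1-\eta.$$

The bound applies to any algorithm that lists the exact pieces. It concerns their number and not the running time. A second-stage step involves only the selected columns, so the first stage can still dominate the arithmetic when $p$ is very large.

## 4. Numerical examples

The following values are evaluations of the limit formula, not simulations.

| $t$ | 0.1 | 0.2 | 0.4 | 0.5 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|---|
| $f(t)$ | 0.0006 | 0.010 | 0.042 | 0.057 | 0.068 | 0.078 | 0.071 |

In the limit, refitting a Lasso model of size $n/2$ reverses about 5.7% of its signs. The constant in (2) is about 0.06. The proof neglects terms of order $1/\log(p/n)$, so the limits may be approached slowly.

## 5. Conclusions

Under Assumptions 2–3, the computational shortcut for the relaxed Lasso has two limits.

- *Range of extrapolation:* the guarantee extends from $O(\log n)$ variables to $(1-o(1))\,n/(2\log n)$, and the constant $1/2$ cannot be increased.
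- *Number of pieces:* once models of size proportional to $n$ are included, the relaxed Lasso has at least of order $n$ times as many pieces as the Lasso.

We do not prove a matching upper bound on $N_{\rm rel}(t)$, and we do not treat correlated predictors.

## 6. Proofs

By rescaling and changing the signs of columns, assume that $\sigma=1$ and $\beta_j>0$ for $j\in S=\{1,\dots,q\}$. Variables outside $S$ are *noise variables*. A *signed set* $M$ is a set of variables with signs, and $X_M$ holds their columns multiplied by these signs. Paths are followed in the direction of decreasing penalty.

We compute expected numbers of knots by summing over signed sets, as in the average-case analysis of the simplex method (Borgwardt, 1987). The Kac–Rice formula was applied to the first Lasso knot by Taylor et al. (2016). A change of variables based on the optimality conditions appears in Zhou (2014).

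### 6.1. Some useful lemmas

#### 6.1.1. General position

Almost surely, $X$ is such that for every response the Lasso solution is unique, is continuous in $\lambda$, and has at most $n$ non-zero entries (Tibshirani, 2013).

For a signed set with $|M|<n$, put $b(\lambda)=(X_M^TX_M)^{-1}(X_M^Ty-\lambda\mathbf 1)$. This is the Lasso solution exactly when the affine functions

$$b_j(\lambda)\quad(j\in M),\qquad\lambda\pm x_j^T(y-X_Mb(\lambda))\quad(j\notin M)$$

are non-negative. Almost surely none of them has zero slope or intercept, and no two have a common zero. Indeed, each exception is a polynomial equation in $(X,y)$, and taking $X_M$ orthonormal shows that it is not an identity.

Hence each knot adds or removes exactly one variable, both on the full path and on the path for any subset of variables. The full path reaches size $n$, because its residual tends to zero and $y$ is not in the span of fewer than $n$ columns.

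We also use an *auxiliary path*, which minimises

$$\tfrac12\|\varepsilon-X\Delta\|^2+\lambda\Big(\sum_{j\le q}\Delta_j+\sum_{j>q}|\Delta_j|\Big).\tag{3}$$

On this path $S$ always counts as part of the model. Suppose that (3) has a minimiser for one $\lambda>0$. The optimality conditions then bound the bracket below by a linear function of $X\Delta$. So, for every $\lambda>0$, the convex piecewise quadratic criterion is bounded below and attains its minimum.

Adding $K\beta$ to a minimiser, for large $K$, gives a Lasso solution for the response $KX\beta+\varepsilon$. The minimiser is therefore unique. Its graph is a finite union of relatively closed segments, so it is continuous. By the argument above, each of its knots changes one variable.

#### 6.1.2. Uniform bounds along the path

Write $\Delta=\hat\beta^\lambda-\beta$, $r=\varepsilon-X\Delta$, $R=\|r\|$ and $\alpha=\lambda/R$. Put $\lambda_0=n(n^{-1}\log p)^{1/4}$. The next lemma uses Gaussian comparison, as do the sharper results of Wang et al. (2022) for the endpoint $\lambda\to0$.

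**Lemma 7.** *There is a sequence $\delta=\delta_n\to0$ such that the following hold with probability tending to one. For $\lambda\ge\lambda_0$, only variables in $S$ enter, none leaves, and $F_\lambda=0$. For $\lambda\le\lambda_0$, we have $\|\Delta\|\le\delta$, and every knot satisfies*

$$\|\Delta\|\le\delta,\qquad\alpha\ge1/\delta,\qquad W:=R+\alpha\sum_{j>q}|\Delta_j|\le2\sqrt n.\tag{4}$$

**Proof.** The path restricted to $S$ has at most $3^q$ pieces. The residuals at their endpoints have norm at most $\|y\|$ and are independent of the noise columns. All noise correlations along this path are thus $O_p(\sqrt{n\log p})=o_p(\lambda_0)$, so it is the full path for $\lambda\ge\lambda_0$. Since $X_S^TX_S/n\to I$, the direction $(X_M^TX_M)^{-1}\mathbf 1$ is positive for every signed subset $M$ of $S$. This proves the first claim.

We use the following inequalities of Gordon (1985, 1988). Let $Z$ be a standard Gaussian matrix with $n$ rows and $K$ a compact set of unit vectors. Put $w(K)=E\max_{b\in K}g^Tb$ for a standard Gaussian vector $g$. Then each of

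$$\min_{\|z\|=1}\max_{b\in K}z^TZb\ge w(K)-\sqrt n-s,\qquad\min_{b\in K}\|Zb\|\ge\sqrt{n-1}-w(K)-s$$

has probability at least $1-e^{-s^2/2}$. Take $s=n^{1/4}$ and $a=\sqrt{2\log(p/n)}$, so that $a\to\infty$ and $a=o(\sqrt n)$.

Apply the first inequality to $X$ and the vectors with exactly $n$ non-zero entries, each $\pm n^{-1/2}$. The $n$th largest of $p$ absolute standard normals is $(1+o_p(1))a$, so $w(K)\ge(1-o(1))a\sqrt n$. It follows that $\|X^Tz\|_\infty\ge(1-o(1))a$ for all unit vectors $z$. Hence $\alpha\ge(1-o(1))a$ along the path.

Apply the second inequality to $(\varepsilon,-X)$ and the unit vectors with $\|b\|_1\le\rho\sqrt n/a$. This set has

$$w(K)\le\rho\sqrt n+\{(p+1)E(|g_1|-a)_+^2\}^{1/2}=(\rho+o(1))\sqrt n.$$

Let $\rho$ range over an arbitrarily fine fixed grid in $(0,1]$, and take $b$ proportional to $(1,\Delta)$. Uniformly in $\Delta$, we obtain

$$R+a(1+\|\Delta\|_1)\ge(1-o(1))\sqrt n\,(1+\|\Delta\|^2)^{1/2}.\tag{5}$$

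The optimality conditions give $r^TX\Delta\ge\lambda Q$, where $Q=\|\Delta\|_1-2\sqrt q\|\Delta\|$. Since $X\Delta=\varepsilon-r$,

$$R+\alpha Q\le\|\varepsilon\|.\tag{6}$$

If $Q\ge0$, insert the lower bound on $\alpha$ in (6). If $Q<0$, then $\|\Delta\|_1\le2\sqrt q\|\Delta\|$, and (6) implies $R\le\|\varepsilon\|+2\sqrt q\lambda\|\Delta\|/\|\varepsilon\|$. For $\lambda\le\lambda_0$, both cases give

$$R+a\|\Delta\|_1\le(1+o(1))\sqrt n+o(\sqrt n)\|\Delta\|.$$

Comparison with (5) yields $\|\Delta\|=o(1)$ uniformly. Finally, at a knot $\alpha\le\max_j\|x_j\|\le2\sqrt n$, so (6) gives the bound on $W$. □

#### 6.1.3. The line attached to a signed set

Fix a signed set $M$ that contains $S$ with positive signs and has size $m$, where $\max(q+1,2)\le m<n$. By symmetry, take $M=\{1,\dots,m\}$ with all signs positive.

Put $e=\mathbf 1/\sqrt m$ and $x=X_Me$. Let $A$ be the restriction of $X_M$ to $e^\perp$, with pseudo-inverse $A^+$. Then $A$, $x$ and $\varepsilon$ are independent and standard Gaussian. A tilde denotes projection onto the orthogonal complement of the range of $A$. For real $u$, define

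$$\Delta=ue+A^+(\varepsilon-ux),\qquad r=\varepsilon-X_M\Delta=\tilde\varepsilon-u\tilde x,\qquad\lambda=\tilde x^Tr/\sqrt m.$$

Then $X_M^Tr=\lambda\mathbf 1$, and $\lambda$ decreases as $u$ increases. Keep the notation $R=\|r\|$ and $\alpha=\lambda/R$, and put

$$T=\mathbf 1^T\Delta=\sqrt m\,u,\qquad v=\sqrt m\,\frac{d\Delta}{du}=\sqrt m\,(e-A^+x).$$

The *direction* $v$ is the minimiser of $\|X_Mv\|$ subject to $\mathbf 1^Tv=m$.

Let $H$ be the length of the component of $\tilde x$ orthogonal to $r$, so that $\|\tilde x\|^2=m\alpha^2+H^2$. Moving along the line to $\lambda=0$ shows that the least-squares refit on $M$ is

$$\beta+\Delta+\tau v,\qquad\tau=\frac{\alpha R}{m\alpha^2+H^2}.\tag{7}$$

**Lemma 8.** *Fix $u$, and put $\omega=(1+u^2)^{-1/2}$ and $\Gamma=\omega(\Delta-ue)$. Up to a constant independent of $u$, the density of $(\Delta-ue,R,\alpha)$ is $\Psi e^{-m\alpha^2/2}$, where*

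$$\Psi=(1+u^2)(1+\|\Delta\|^2)^{-(n+1)/2}R^{n-m}e^{-(R+\alpha T)^2/2}.$$

*Conditionally on $(\Delta,R,\alpha)$, we can write*

$$v=\omega^2(\mathbf 1+T\Delta)-\omega\sqrt m\,\Gamma',\qquad\Gamma'=(g+g_0\Gamma)/\chi.\tag{8}$$

*Here $g$ is standard Gaussian on $e^\perp$, $g_0\sim\mathcal N(0,1)$, $\chi^2\sim\chi^2_{n-m+3}$ and $H^2/\omega^2\sim\chi^2_{n-m}$, all independent. If $z''$ is a further independent standard Gaussian vector, then $A^+z''$ has the same conditional law as $\Gamma'$.*

**Proof.** The vectors $z=\omega(\varepsilon-ux)$ and $z'=\omega(u\varepsilon+x)$ are independent and standard Gaussian, and $\Gamma=A^+z$. Put $\Gamma'=A^+z'$. The identity $x=\omega(z'-uz)$ gives the expression for $v$.

Given $A$, the vectors $\Gamma$ and $\Gamma'$ are independent $\mathcal N(0,(A^TA)^{-1})$. Integration against the Wishart density gives a joint density proportional to

$$\det(I+\Gamma\Gamma^T+\Gamma'\Gamma'^T)^{-(n+2)/2}=\big[(1+\|\Gamma\|^2)\{1+\Gamma'^T(I+\Gamma\Gamma^T)^{-1}\Gamma'\}\big]^{-(n+2)/2}.$$

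Thus $\Gamma'$ given $\Gamma$ has the multivariate $t$ law in (8), and $\Gamma$ has density proportional to $(1+\|\Gamma\|^2)^{-(n+1)/2}$. The same calculation applies to $z''$.

The projections $\tilde z,\tilde z'$ lie in a space of dimension $n-m+1$, and their inner products are independent of $(\Gamma,\Gamma',A^+z'')$. We have $r=\tilde z/\omega$ and $\tilde x=\omega\tilde z'-\omega^2ur$. Hence

$$\omega^2R^2\sim\chi^2_{n-m+1},\qquad(\sqrt m\,\alpha+\omega^2uR)/\omega\sim\mathcal N(0,1),\qquad H^2/\omega^2\sim\chi^2_{n-m},$$

independently. Multiplying the densities, and using $1+\|\Gamma\|^2=\omega^2(1+\|\Delta\|^2)$, gives the claim. □

#### 6.1.4. Counting knots

Call $u$ *admissible* if $\lambda>0$, $\Delta_j\ge0$ for $q<j\le m$, and $|x_j^Tr|\le\lambda$ for $j>m$. Admissible points lie on the auxiliary path.

An admissible point is an *end* of type 0 if $\Delta_j=0$ for a noise variable in $M$. It is an end of type 1 if $|x_j^Tr|=\lambda$ for a variable outside $M$. An end is *regular* if it satisfies (4), which implies $|u|\le\delta$.

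On the event of Lemma 7, every Lasso segment of size $m$ starts at a regular end of its signed set. Among ends of type 0, entries have $v_j>0$ and removals have $v_j<0$, where $j$ is the vanishing coordinate. Let $U_m$ and $D_m$ count these two kinds with $|u|\le1$, over all the signed sets of size $m$.

For any non-negative function $G$ of an end, invariant under relabelling of the noise variables,

$$E\sum_{\text{ends of size }m\text{, type }i}G=\int a_i(\alpha)\,R^{-i}\,\Psi\;E\{|J_i|\,G\mid\Delta,R,\alpha\}\,d\Delta\,dR\,d\alpha.\tag{9}$$

The functions $a_i\ge0$ depend only on $\alpha,n,m,p,q$. The integral is over $R,\alpha>0$ and non-negative noise coordinates, with the following conventions.

- For type 0, it is taken on the hyperplane $\Delta_m=0$, and $J_0=v_m$.
- For type 1, the column $x_{m+1}$ is conditioned on $x_{m+1}^Tr=\lambda$, and $J_1=(H^2-\sqrt mH\zeta)/n$. Here $\zeta\sim\mathcal N(0,1)$ is the coordinate of $x_{m+1}$ along the component of $\tilde x$ orthogonal to $r$.

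To prove (9), note that an end is a zero of an affine function of $u$. Changing variables from the intercept of this function to its zero produces the density of its value at zero, multiplied by the absolute slope.

For type 0 the function is $\Delta_m$, with slope $v_m/\sqrt m$. For type 1, condition on $(X_M,\varepsilon)$. The function $x_{m+1}^Tr-\lambda$ has density $\Phi'(\alpha)/R$ at zero, and there its slope is

$$-x_{m+1}^T\tilde x+\|\tilde x\|^2/\sqrt m=H^2/\sqrt m-H\zeta.$$

The remaining columns contribute the factor $(2\Phi(\alpha)-1)^{p-m-i}$. Now insert Lemma 8, integrate over $u$, and sum over the symmetric choices of set, signs and boundary variable.

**Lemma 9.** (i) *$ED_m\le m/(n-m)$ and $EU_m\le1+ED_m$.*

(ii) *Fix $\eta>0$ and $k>1$, and let $m\le(1-\eta)n$ with $n$ large. Suppose that a property has conditional probability at most $\pi$ in (9), for all $(\Delta,R,\alpha)$ in some subset of $\{|u|\le1\}$. Then the expected number of ends of size $m$ that lie in this subset and have the property is at most $C_{\eta,k}\,\pi^{1-1/k}$.*

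**Proof.** The bracket in (3) equals $T$ and is monotone in $\lambda$. So $|T|\le\sqrt m$ defines an interval of the auxiliary path. On this interval, steps from size $m-1$ to $m$ alternate with steps back. Hence $U_m-D_m\le1$.

When $\Delta_m=0$, the variance of $g_m+g_0\Gamma_m$ is $1-1/m+\omega^2u^2/m\le1$. By (8) and the inequality $(s-1)_+\le s^2/4$, for $|u|\le1$ the conditional expectations satisfy

$$EJ_0=\omega^2,\qquad E(J_0)_-\le\frac m{4(n-m+1)}\le\frac m{n-m}\,EJ_0.$$

Formula (9) now gives $ED_m\le\frac m{n-m}E(U_m-D_m)$, which proves (i).

An end of type 1 is also an end of type 0 for a set of size $m+1$, with the same $T$. By (i), the expected number of all ends of size $m$ with $|u|\le1$ is therefore at most $C_\eta$. On this region, $E|J_i|\ge\eta/2$ and $E|J_i|^k\le C_{\eta,k}$. Hölder's inequality inside (9) proves (ii). □

#### 6.1.5. The selected coefficients are nearly exponential

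At an end of size $m$, put $t=m/n$, and put $Y_j=n\alpha\Delta_j/W$ for the noise variables in $M$.

**Lemma 10.** *Fix $\eta>0$. With probability tending to one, uniformly over regular ends with $n/(2\log n)\le m\le(1-\eta)n$,*

$$\frac RW=1-t+o(1),\qquad\sup_{s\ge0}\Big|\frac1m\#\{j:Y_j\le s\}-(1-e^{-s})\Big|=o(1).$$

**Proof.** In (9), fix $\alpha\ge1/\delta$, $W\le2\sqrt n$ and $\Delta_S$ with $\|\Delta_S\|\le\delta$. This fixes $R+\alpha T$. The remaining variables are $\theta_0=R/W$ and the $m-q-1+i$ free coordinates $\theta_j=Y_j/n$. They lie on a simplex, where the measure (9) is proportional to the Dirichlet law $P_{\rm D}$ with parameters $(n-m-i+1,1,\dots,1)$, multiplied by

$$(1+u^2)\,E|J_i|\,\Big(\frac{1+\|\Delta_S\|^2}{1+\|\Delta\|^2}\Big)^{(n+1)/2}.\tag{10}$$

On $|u|\le1$, the factor (10) is at most $C_\eta$.

The Dirichlet parameters sum to $n-q$. By Markov's inequality, the event $\sum_{j\ne0}\theta_j^2\le8m/n^2$ has $P_{\rm D}$-probability at least $1/2$ for large $n$. On it, $\sum_{j>q}\Delta_j^2\le32\delta^2m/n$. There $|u|\le1$, and (10) is at least $c_\eta e^{-32\delta^2m}$.

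The total mass of (9) on $|u|\le1$ is at most $C_\eta$. Comparing the upper and lower bounds on each simplex gives, for any set $\mathcal B$,

$$E\,\#\{\text{regular ends of size }m\text{ and type }i\text{ with }\theta\in\mathcal B\}\le C_\eta e^{32\delta^2m}P_{\rm D}(\mathcal B).$$

Represent $P_{\rm D}$ by $n-q$ independent standard exponentials divided by their sum. By the Dvoretzky–Kiefer–Wolfowitz inequality and Chernoff's bound, a fixed positive error in either assertion has $P_{\rm D}$-probability at most $Ce^{-cm}$. Since $\delta\to0$, the resulting bounds, summed over $m\ge n/(2\log n)$, tend to zero. □

#### 6.1.6. Second-stage residuals stay in a cone

**Lemma 11.** *At a point of the line with $\lambda>0$ and $\beta+\Delta\ge0$, let $b$ be the Lasso solution on $M$ with penalty $\mu\in(0,\lambda)$. Write $y-X_Mb=\rho r+z$ with $z\perp r$, and put $h=\rho\lambda-\mu$. Then $h>0$ and $\|z\|\le h\sqrt m/H$.*

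**Proof.** Put $d=b-(\beta+\Delta)$. Then $-z$ is the component of $X_Md$ orthogonal to $r$. Since $r^TX_Md=\lambda\mathbf 1^Td$,

$$h+\alpha^2\mathbf 1^Td=\lambda-\mu>0.\tag{11}$$

The vector $X_M^Tz+h\mathbf 1=X_M^T(y-X_Mb)-\mu\mathbf 1$ is non-positive. It vanishes where $b_j>0$, and elsewhere $d_j\le0$. Its inner product with $d$ is therefore non-negative, which means that

$$\|z\|^2\le h\,\mathbf 1^Td.\tag{12}$$

The component of $\tilde x$ orthogonal to $r$ has length $H$, and its inner product with $z$ is $-H^2e^Td$. Thus

$$|\mathbf 1^Td|\le\sqrt m\,\|z\|/H.\tag{13}$$

If $h\le0$, then (12) and (13) force $\mathbf 1^Td\le0$, contradicting (11). So $h>0$, and (12) and (13) give the bound. □

### 6.2. Proof of Theorem 4(a)

Put $m_*=\lfloor(1-\eta)n/(2\log n)\rfloor+1$. We show that the direction is positive in all noise coordinates. A union bound over all variables and sizes would reach only $n/(4\log n)$. We therefore check fewer pairs and interpolate between them.

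*Step 1: direct bounds.* At a regular end, $T\ge-\sqrt q\,\delta$, and noise coordinates satisfy $0\le\Delta_j\le\delta$. For these coordinates, $\omega^2(1+T\Delta_j)\ge1-o(1)$. By (8), for $m\le m_*$,

$$P(v_j<\eta/3\mid\Delta,R,\alpha)\le n^{-\nu+o(1)},\qquad\nu=\frac{(1-\eta/3)^2}{1-\eta}>1.$$

For $m\le m_*/2$, the bound improves to $n^{-2\nu+o(1)}$. With $\ell=4\sqrt{n^{-1}\log n}$, every coordinate also satisfies

$$P(|\Gamma'_j|>\ell\mid\Delta,R,\alpha)\le n^{-8+o(1)}.\tag{14}$$

Fix a small $\gamma\in(0,1/20)$ and put $L=\lfloor\gamma m_*\rfloor$. Apply Lemma 9(ii) with $k$ large. With probability tending to one, the following hold at all regular ends of type 0 and size $m\le m_*$.

1. The vanishing coordinate has $v_j\ge\eta/3$.
2. If $m\le m_*/2$ or $L$ divides $m$, every noise coordinate has $v_j\ge\eta/3$.
3. $\|\Gamma'\|_\infty\le\ell$ and $H\ge\sqrt n/2$.

Here the bound with exponent $\nu$ is used for only $O(n)$ pairs $(m,j)$, and the stronger bounds for at most $n^2$ pairs.

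By property 1 and Lemma 7, no variable leaves a model of size at most $m_*$. The path thus has exactly one model $M_m$ of each size $m<m_*$, and these models are nested. By property 3 and (8), their directions satisfy

$$\|v_B\|\le4\sqrt{|B|}+\delta^2\sqrt m\qquad\text{for all }B\subseteq M_m.\tag{15}$$

*Step 2: adding variables.* Fix a signed set $M$ of size $m'\le m_*$, with its matrix $A$ and direction $v^\circ$. Let $\mathcal F$ be generated by $X_M$, $\varepsilon$ and the projections $\tilde x_j$, $j\notin M$. The ends of $M$, and whether they are regular, are $\mathcal F$-measurable.

Define signed sets $B_0=\emptyset,B_1,\dots,B_L$ recursively. On the line of $M\cup B_l$, the positive penalties at which all outside correlations are feasible form an interval. Obtain $B_{l+1}$ by adding the signed variable that determines its lower endpoint. If there is no such variable, add the unused one of smallest index.

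All residuals involved are orthogonal to the range of $A$ and depend only on the projected columns. Hence each $B_l$ is $\mathcal F$-measurable. If the path visits $M$ and then makes $l$ consecutive entries, it arrives at $M\cup B_l$.

Let $B=B_l$, $m=m'+l$, and let $v$ be the direction of $M\cup B$. In the variational description of $v$, minimise first over the part of $v_M$ orthogonal to $\mathbf 1$. This shows that $v_B$ is $\mathcal F$-measurable and that

$$v_M=\frac{m-\mathbf 1^Tv_B}{m'}\,v^\circ-A^+X_Bv_B.\tag{16}$$

Given $\mathcal F$, the components of the outside columns in the range of $A$ remain independent and standard Gaussian. So $A^+X_Bv_B$ has the conditional law of $\|v_B\|A^+z''$. By Lemma 8, the bound (14) applies to $A^+z''$.

Use Lemma 9(ii) with $k=2$, and sum over the at most $n^3$ triples $(m',l,j)$. With probability tending to one,

$$\|A^+X_Bv_B\|_\infty\le\ell\,\|v_B\|\tag{17}$$

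for all $l\le L$ and all $M$ of size at most $m_*$ that have a regular end.

*Step 3: interpolation.* Let $m_*/2<m<m_*$, and let $j\in M_m$ be a noise variable. Take $m'$ to be the larger of two numbers: the size at which $j$ entered, and the last multiple of $L$ not exceeding $m$. Then $m-m'\le L$ and $m'\ge m_*/4$. Property 1 or 2 gives $v_j^\circ\ge\eta/3$ for the model $M_{m'}$.

For $B=M_m\setminus M_{m'}$, (15) gives $\|v_B\|\le5\sqrt{\gamma m_*}$ and $|\mathbf 1^Tv_B|\le5\gamma m_*$. By (16) and (17),

$$v_j\ge(1-20\gamma)\eta/3-15\sqrt\gamma,$$

which is positive for small $\gamma$. For $m\le m_*/2$, positivity is property 2. By (7), no noise variable is reversed.

For $j\le q$, use $\tau\sqrt m\le R/(2H)\le2$ and $v_j/\sqrt m\ge-\delta^2-\ell$. The refitted coefficient in (7) is then at least $\beta_j-o(1)>0$. Models contained in $S$ are covered by Lemma 7. A model with one variable has neither a reversal nor a removal. □

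### 6.3. Proofs of Theorems 4(b) and 5

Condition in (9) on regular values $(\Delta,R,\alpha)$ that satisfy the conclusions of Lemma 10. Write $g_j=Z_j-\bar Z$, where $Z_1,\dots,Z_m$ are independent standard normals. Outside an event of conditional probability smaller than any power of $n$,

$$|g_0|\le\log n,\qquad|\bar Z|\le\frac{\log n}{\sqrt m},\qquad\frac{\chi^2}{n-m}=1+o(1),\qquad\frac{H^2}{n-m}=1+o(1).$$

Multiply (7) by $n\alpha/W$. A noise variable $j$ is reversed exactly when

$$Y_j+\hat\kappa v_j<0,\qquad\hat\kappa=\frac{R/W}{t+H^2/(n\alpha^2)}=\frac{1-t+o(1)}{t+o(1)}.\tag{18}$$

Fix $K$. If $Y_j\le K$, then $\Delta_j\le2K\delta/\sqrt n$. Thus $T\Delta_j=O(\delta^2)$ and $\Gamma_j=O(m^{-1/2})$. With $\kappa=(1-t)/t$, formula (8) becomes

$$v_j=1+o(1)-(1+o(1))Z_j/\sqrt\kappa.\tag{19}$$

The error terms have deterministic bounds, uniform in $j$ and $m$.

*Proof of Theorem 4(b).* Choose $\gamma>0$ with $(1+2\gamma)^2<1+\eta$. For large $n$ we have $\hat\kappa\ge\eta/2$. At least a fixed positive fraction of the $m$ variables have $Y_j\le\gamma\eta/2$. By (18) and (19), each of these is reversed if $Z_j>(1+2\gamma)\sqrt\kappa$.

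Since $\kappa\le2\log n/(1+\eta)$, these independent events each have probability at least $n^{-(1+2\gamma)^2/(1+\eta)-o(1)}$. The expected number that occur is at least $2n^c$ for some $c=c(\eta)>0$. By Chernoff's bound, the conditional probability of fewer than $n^c$ reversals is smaller than any power of $n$. Apply Lemma 9(ii) and sum over $m$. Every segment in the stated range starts at a regular end, so the claim follows. □

*Proof of Theorem 5.* For $\eta\le t\le1-\eta$, we have $\hat\kappa=\kappa+o(1)$. If $Y_j\le K$, the reversal event therefore lies between the two events

$$Z_j>(\kappa+Y_j)/\sqrt\kappa\pm o(1).$$

By Hoeffding's inequality and Lemma 10, the number of these reversals, divided by $m$, is within any fixed tolerance of

$$\int_0^K\bar\Phi\big((\kappa+s)/\sqrt\kappa\big)e^{-s}\,ds,$$

except with conditional probability smaller than any power of $n$. The remaining variables make up a fraction at most $e^{-K}+o(1)$. Apply Lemma 9(ii), sum over $m$, and let $K\to\infty$. □

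### 6.4. Proof of Theorem 6

Work on the event of Lemma 7. The path reaches size $\lfloor tn\rfloor$ in at most $tn+2\sum_{m\le tn}D_m$ steps. Lemma 9(i) gives $N_{\rm lasso}(t)=O_p(n)$.

For the lower bound, call $(b,\mu)$ a *vertex* of the model $\mathcal M_\lambda$ if it is a knot of the Lasso path on $\mathcal M_\lambda$ with $0<\mu<\lambda$. The model has at least $2F_\lambda$ vertices.

Assign to a vertex the larger of its two adjacent signed sets. The vertex is an endpoint of the interval on which the line of that signed set has the prescribed signs. This interval depends only on the signed set and the data. Each sign vector thus receives at most two vertices, and it suffices to find of order $n^2$ distinct vertices.

Say that variable $j$ *excludes* $(b,\mu)$ if $|x_j^T(y-Xb)|>\mu$. In that case $(b,\mu)$ is not a vertex of any model containing $j$. Call a regular end of type 1 *weak* if its boundary variable excludes fewer than half of the vertices of $M$.

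Let $m\le n/2$. In (9), condition further on $(X_M,\varepsilon)$, which fixes the vertices. In the notation of Lemma 11, each vertex satisfies

$$x_{m+1}^T(y-X_Mb)-\mu=h+x_{m+1}^Tz.$$

Since $z\perp r$, the last term is $\mathcal N(0,\|z\|^2)$ even after conditioning on $x_{m+1}^Tr=\lambda$. By Lemma 11, the vertex escapes exclusion with probability at most $\bar\Phi(H/\sqrt m)\le\frac12e^{-H^2/(2m)}$.

By Markov's inequality, the end is weak with conditional probability at most $e^{-H^2/(2m)}$. Averaging over $H$ gives

$$(1+\omega^2/m)^{-(n-m)/2}\le e^{-n/(12m)}.$$

By Lemma 9(ii) with $k=2$, the expected number of weak ends of size $m$ is at most $Ce^{-n/(24m)}\le C'm/n$, with absolute constants.

Now fix a small $s\le\min(t,1/2)$, and stop the path when it first reaches size $\lfloor sn\rfloor$. For each $m$ with $sn/2\le m<\lfloor sn\rfloor$, mark the first step from size $m$ to $m+1$. Discard a marked step if it is weak, or if its entering variable leaves again before the stop.

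Steps discarded for the second reason correspond to distinct removals. By Lemma 9(i) and the bound on weak ends, the expected number of discarded steps is at most $Cs^2n$. Hence, with probability at least $1-C's-o(1)$, at least $sn/4$ marked steps remain.

By Theorem 5, there is $c_s>0$ such that, with probability tending to one, the model before each remaining step has at least $2c_sn$ vertices. The entering variable excludes at least $c_sn$ of them. That variable belongs to every later model up to the stop, so none of these vertices is counted at a later step. Therefore

$$N_{\rm rel}(t)\ge\frac12\cdot\frac{sn}4\cdot c_sn$$

with probability at least $1-C's-o(1)$. Choosing $s$ with $C's\le\eta$ proves the theorem. □
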